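# How Many Points Make a Kernel Density Estimate Totally Positive?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian kernel density estimate can be made totally positive by adding points to the sample. Zartash and Robeva add the whole min-max closure, which has up to $n^d$ points. We study how many points are actually needed, with repetitions allowed. Fix $d\ge2$ and a bandwidth $n^{-1/d+\varepsilon}\le h\le n^{-\varepsilon}$. For a totally positive density on the unit cube that is bounded away from zero and infinity, we show that with high probability $O\big(\sqrt{n/h^d}\,(\log n)^{(d+2)/4}\big)$ points suffice. For the uniform density this order is necessary, including the power of the logarithm. Under the same assumptions, a smallest augmentation gives a consistent estimator. We also exhibit a bounded totally positive density, not bounded away from zero, that requires $n/(\log n)^5$ points.

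## 1 Introduction

This paper concerns the cost of imposing total positivity on a kernel density estimate. A nonnegative function $f$ on a product of $d$ subsets of $\mathbb R$ is *multivariate totally positive of order 2* (MTP₂) if
$$f(x)f(y)\le f(x\wedge y)f(x\vee y)\qquad\text{for all }x,y,$$
where minima and maxima are taken in each coordinate. For a smooth positive function on $\mathbb R^d$, this means that $\partial_i\partial_j\log f\ge0$ for all $i\ne j$.

Let $X=(X_1,\dots,X_n)$ be an i.i.d. sample from a density $f_0$, and let $\varphi_h$ be the centered Gaussian density with covariance $h^2I$. The estimate $\frac1n\sum_i\varphi_h(\cdot-X_i)$ need not be MTP₂, even when $f_0$ is. Zartash and Robeva [ZR] restore the property by enlarging $X$ to its min-max closure MM$(X)$, the smallest superset closed under $\wedge$ and $\vee$. This set can have order $n^d$ points, so that the observations form a vanishing fraction of the centers.

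We ask for the smallest enlargement that achieves the same goal. Suppose that $f_0$ is MTP₂ and bounded away from zero and infinity on $[0,1]^d$, and that $n^{-1/d+\varepsilon}\le h\le n^{-\varepsilon}$. We prove that a constant multiple of
$$\Psi(n,h)=\sqrt{n/h^d}\;(\log n)^{(d+2)/4}$$
added points suffices (Theorem 2), and that the uniform density needs this many (Theorem 3). For example, for uniform data in the plane at the usual bandwidth $h=n^{-1/6}$, the answer has order $n^{2/3}\log n$, while the closure has order $n^2$. For uniform data and $h=n^{-\gamma}$, the exponent $d$ of the closure is optimal exactly when $\gamma\ge1$ (Corollary 5).

The formula has a simple interpretation. Total positivity of the smoothed sample turns out to constrain the unsmoothed sample down to the scale $\ell=h/\sqrt{\log n}$. The fullest cells of side $\ell$ exceed their expected count by about $\sqrt{n\ell^d\log n}$. Raising all $\ell^{-d}$ cells by this amount takes $\Psi(n,h)$ points.

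### 1.1 Related work

The closest earlier result is the main theorem of [ZR], which gives the upper bound $n^d$. We know of no smaller upper bound and of no lower bound. The conjecture in [ZR] that convolution with $\varphi_h$ preserves MTP₂ follows from Karlin and Rinott [KR, Proposition 3.7], as pointed out by Madiman, Melbourne and Roberto [MMR], who extend it to four-function inequalities. These results require the measure being smoothed to be MTP₂, which for a discrete measure forces its support to be min-max closed. To use fewer points, we must smooth measures that are not MTP₂.

Other MTP₂ density estimators are studied in [RSTU, HMRR]. Constraints such as unimodality have been imposed on kernel estimates by enlarging the bandwidth [S], moving the data [BH], reweighting them [HH], or adding a correction curve [WB].

We borrow three tools: moment matching for Gaussian mixtures, as in [GV], Kane's equal-weight quadrature theorem [K], and band-limited deconvolution kernels [SC].

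### 1.2 Organization

Section 2 states the main results. Section 3 derives the upper bound from a criterion for total positivity of a convolution (Theorem 7) and a construction that meets it (Proposition 8). The construction is given in Section 4, and the criterion is proved in Appendix A. Section 5 proves the lower bounds. Section 6 gives a counterexample, verified in Appendix B. Section 7 lists open questions.

## 2 The Minimally Augmented Kernel Density Estimator

Throughout, $d\ge2$ and $\varepsilon>0$ are fixed, $h=h_n\le n^{-\varepsilon}$ is deterministic, and $n$ is sufficiently large. *With high probability* means with probability tending to one. Positive constants $c,C$ do not depend on $n$ or $h$ and may change from line to line. For a finite list $Y$ of points, possibly with repetitions, we write $\mu_Y=\sum_{y\in Y}\delta_y$. The mass of a measure $\nu$ is $|\nu|$.

**Definition 1.** A finite nonnegative measure $\nu$ on $\mathbb R^d$ is *admissible* if $(\mu_X+\nu)*\varphi_h$ is MTP₂ on $\mathbb R^d$. The *augmentation number* $A_h(X)$ is the least length of a list $Y$ for which $\mu_Y$ is admissible. Any shortest such list defines a *minimally augmented estimator*
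$$\hat f=\frac{(\mu_X+\mu_Y)*\varphi_h}{n+A_h(X)}.$$

We use the following facts from [KR]. The MTP₂ property is preserved by products, by integrating out coordinates against a product measure, and by convolution with $\varphi_h$. For a positive function it can be checked two coordinates at a time. In particular, $A_h(X)$ is nonincreasing in $h$. By [ZR], almost surely
$$n+A_h(X)\le|\mathrm{MM}(X)|\le n^d.\tag{1}$$

Our upper bound assumes no smoothness.

**Theorem 2.** *Let $f_0$ be a Borel MTP₂ density on $[0,1]^d$ with $a\le f_0\le1/a$ for some $a>0$. There is $C=C(d,a)$ such that, with high probability,*
$$A_h(X)\le C\big(\Psi(n,h)+h^{-d}(\log n)^C\big).$$

The lower bounds hold even if the added points may carry arbitrary nonnegative weights.

**Theorem 3.** *Let $n^{-1/d+\varepsilon}\le h\le n^{-\varepsilon}$. Let $f_0$ be a density on $\mathbb R^d$ that is positive and $C^2$ on some closed cube $U$. Assume that either*

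*(a) $f_0$ is constant on $U$, or*

*(b) $h\le n^{-1/(d+4)-\varepsilon}$.*

*Then, with high probability, every admissible $\nu$ satisfies $|\nu|\ge c\,\Psi(n,h)$.*

**Theorem 4.** *Let $f_0$ be a density that is bounded away from zero on some cube. With high probability, every admissible $\nu$ satisfies $n+|\nu|\ge c\min(n,1/h)^d$.*

By (1), Theorem 4 with $h\le1/n$ also shows that MM$(X)$ has order $n^d$ for these densities.

**Corollary 5.** *Let $f_0$ be uniform on $[0,1]^d$. If $n^{-1/d+\varepsilon}\le h\le n^{-\varepsilon}$, then $c\Psi(n,h)\le A_h(X)\le C\Psi(n,h)$ with high probability. For $h=n^{-\gamma}$ we have, in probability,*
$$\frac{\log A_h(X)}{\log n}\longrightarrow\begin{cases}(1+\gamma d)/2,&0<\gamma\le1/d,\\ \gamma d,&1/d\le\gamma\le1,\\ d,&\gamma\ge1.\end{cases}$$

*Proof.* The upper bounds follow from Theorem 2 and (1). The lower bounds follow from Theorems 3 and 4, except at $\gamma=1/d$, where we use monotonicity in $h$. ∎

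**Corollary 6.** *Let $f_0$ be as in Theorem 2 and $n^{-1/d+\varepsilon}\le h\le n^{-\varepsilon}$. Then $\|\hat f-f_0\|_1\to0$ in probability. If also $f_0$ is $C^2$ on $(0,1)^d$ and $h=n^{-1/(d+4)}$, then for every compact $E\subset(0,1)^d$,*
$$\int_E|\hat f-f_0|=O_P\big(n^{-2/(d+4)}(\log n)^{(d+2)/4}\big).$$

*Proof.* The $L^1$ distance from $\hat f$ to the ordinary kernel estimate is at most $2A_h(X)/n$. The ordinary estimate is $L^1$-consistent because $h\to0$ and $nh^d\to\infty$ [D]. In the $C^2$ case, its bias on $E$ is $O(h^2)$ and its standard deviation is $O((nh^d)^{-1/2})$. Now apply Theorem 2. ∎

## 3 Convolutions of Measures That Are Not MTP₂

Two measures with the same local moments up to a high order have nearly the same Gaussian convolution. This alone does not transfer total positivity from one to the other, since the relative error can be large far from the support. We control the distant regions by placing two layers of mass beyond each face of the cube.

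Let $1/n\le h\le n^{-\varepsilon}$, and set
$$L=h\sqrt{\log n},\qquad T=\{-2L\}\cup\{-L\}\cup[0,1]\cup\{1+L\}\cup\{1+2L\}.$$
Let $\lambda$ be Lebesgue measure on $[0,1]$ plus a unit atom at each of the four isolated points. The five components of $T$ divide $T^d$ into $5^d$ *pieces*. Each is a unit cube of dimension between $0$ and $d$.

**Theorem 7.** *There is $B=B(d)$ for which the following holds, with $r=\lceil B\log n\rceil+2$ and $n$ large. Let $R$ have density $\rho$ with respect to $\lambda^{\otimes d}$, where*
$$n^{-1}\le\rho\le n^{d+1}\quad\text{and}\quad\rho(z)\exp\Big(-\frac1n\sum_{i<j}z_iz_j\Big)\text{ is MTP}_2\text{ on }T^d.\tag{2}$$
*Let $Q$ be a finite nonnegative measure on $T^d$ satisfying the following constraint.*

**Constraint M.** *On each piece, $Q-R$ is a sum or integral of signed measures on that piece. Each of them is supported in a box with sides at most $2L$ and annihilates all polynomials of degree less than $r$. Their total variations sum or integrate to at most $n^{d+2}$.*

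*Then $Q*\varphi_h$ is MTP₂ on $\mathbb R^d$.*

The proof is in Appendix A. The second ingredient is that few added points are needed to meet the constraint.

**Proposition 8.** *Let $f_0$ be as in Theorem 2 and $1/n\le h\le n^{-\varepsilon}$. There is a measure $R$ satisfying (2) such that, with high probability, $\mu_X+\mu_Y$ satisfies Constraint M for some list $Y$ of length at most $C(\Psi(n,h)+h^{-d}(\log n)^C)$.*

*Proof of Theorem 2.* For $h\ge1/n$, combine Proposition 8 with Theorem 7. For $h<1/n$, (1) gives $A_h(X)\le h^{-d}$. ∎

## 4 Proof of Proposition 8

Let $P_m$ denote the Legendre polynomials. On an interval with center $v$ and half-length $l$, the kernel
$$\frac1{2l}\sum_{m<r}(2m+1)P_m\Big(\frac{x-v}l\Big)P_m\Big(\frac{y-v}l\Big)\tag{3}$$
reproduces polynomials of degree less than $r$, and its absolute value is at most $r^2/(2l)$. Hence, on any box of dimension at most $d$, a polynomial $p$ of degree less than $r$ satisfies
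$$\sup|p|\le r^{2d}\operatorname{avg}|p|.\tag{4}$$

Our first lemma replaces a density by points of unit weight.

**Lemma 9.** *Let $1\le s\le d$ and let $D$ be a positive integer. Let $\nu$ be a measure on $[0,1]^s$ with integer mass and density between $\kappa$ and $D\kappa$, where $\kappa h^s\ge(3D)^{d+1}r^{3d}$. Then $[0,1]^s$ can be cut into boxes with sides at most $h$, so that on each box $\nu$ has the same moments of degree less than $r$ as the counting measure of some list of points in that box.*

*Proof.* Put $k=\lceil2D/h\rceil\le3D/h$. Cut along the first coordinate into $k$ slabs whose masses are integers differing by at most one. Cut each slab in the same way along the second coordinate, and continue. Each part has at most a fraction $2/k$ of its parent's mass, so its width is at most $2D/k\le h$. Each final box has integer mass
$$N\ge\lfloor|\nu|/k^s\rfloor\ge3Dr^{3d}.$$

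We use [K, Theorem 4], which states the following. Take a Borel probability measure on a path-connected space, and an $M$-dimensional space of bounded continuous functions with mean zero, where $M>0$. Let $K$ be the supremum of $\sup p/|\inf p|$ over its nonzero elements. Then for every integer $N>(M-1)(K+1)$ there are $N$ points, not necessarily distinct, over which each of these functions sums to zero.

Apply this to the normalized restriction of $\nu$ to a box, and to the mean-zero polynomials of degree less than $r$. Here $M\le r^d$. For such a polynomial, $|\inf p|$ is at least half the $\nu$-mean of $|p|$, so (4) gives $K\le2Dr^{2d}$. Thus $N>(M-1)(K+1)$. ∎

Next we replace the sampling noise by a bounded function with the same local moments. For $x\in[0,1]$, let $J_x\subset[0,1]$ be the interval of length $2L$ whose center is closest to $x$. Let $k(x,y)$ be the kernel (3) of $J_x$ for $y\in J_x$, and zero otherwise. Write $P$ for the law of $X_1$, and put
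$$K(x,y)=\prod_ik(x_i,y_i),\qquad\xi(y)=\int K(x,y)\,(\mu_X-nP)(dx).$$
Define $\eta$ and $\Lambda$ by
$$n\eta=C_1\big(\Psi(n,h)+h^{-d}(\log n)^{C_2}\big),\qquad\Lambda=(\log n)^{2d},$$
where $C_2=2d^2(d+1)+3d+1$.

**Lemma 10.** *If $C_1=C_1(d,a)\ge1$ is large enough, then with high probability $|\xi|\le an\eta/2$ almost everywhere on $(2L,1-2L)^d$, and $|\xi|\le an\eta\Lambda/2$ almost everywhere on $[0,1]^d$.*

*Proof.* If $y\in(2L,1-2L)$ and $k(x,y)\ne0$, then $J_x$ is centered at $x$. Orthogonality and the bound $(2m+1)P_m(0)^2\le2$ give
$$\int k(x,y)^2dx\le\frac1{2L}\sum_{m<r}(2m+1)P_m(0)^2\le\frac rL.$$
For any $y\in[0,1]$ the integral is at most $r^4/L$, because $k(x,y)=0$ when $|x-y|>2L$. For a fixed $y\in(2L,1-2L)^d$, Bernstein's inequality therefore gives
$$|\xi(y)|\le C\Big(\sqrt{n(r/L)^d\log n}+(r^2/L)^d\log n\Big).\tag{5}$$
The failure probability can be made any fixed negative power of $n$ by the choice of $C$. For other $y$, the first term is multiplied by $r^{3d/2}\le\Lambda$. Since $r/L\le C\sqrt{\log n}/h$, these bounds have the required size.

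For uniformity in $y$, cut the cube into polynomially many boxes with sides at most $n^{-C'}$, including cuts at $2L$ and $1-2L$. Let $O_\Gamma(x)$ be the oscillation of $K(x,\cdot)$ on the interior of a box $\Gamma$. Between its jumps, $K(x,\cdot)$ has derivatives bounded by a fixed power of $n$. It can jump inside $\Gamma$ only if some $x_i\pm L$ lies in the $i$-th side of $\Gamma$. Hence $\mathbb E\,O_\Gamma(X_1)\le1/n$ for large $C'$. Bernstein's inequality then bounds $\sum_iO_\Gamma(X_i)$ by $C(r^2/L)^d\log n$. A union bound over the boxes, with (5) at their centers, finishes the proof. ∎

*Proof of Proposition 8.* Label the components of $T$ in order by $-2,\dots,2$, and let $\sigma(z)$ be the vector of labels of $z\in T^d$. Let $\bar z$ be the point of $[0,1]^d$ nearest to $z$. Put $\eta_0=\min(\eta,1)$. Let $\beta=1+\eta_0\Lambda$ on $[0,2L]\cup[1-2L,1]$, and $\beta=1$ on the rest of $T$. Define
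$$\rho(z)=n(1+\eta)\,f_0(\bar z)\prod_i\beta(z_i)\cdot\exp\Big(\frac1n\sum_{i<j}z_iz_j\Big)\,V(\sigma(z)),$$
$$V(\sigma)=t_\sigma\;\eta_0^{\mathbf 1\{\max_i\sigma_i>0\}+\mathbf 1\{\min_i\sigma_i<0\}}\exp\Big(\sum_{i<j}\sigma_i\sigma_j\Big).$$
Here $t_\sigma\ge1$ is the least factor that makes the $R$-mass of the piece labeled $\sigma$ an integer.

The exponent of $\eta_0$ is at least one on every outer piece, which keeps these pieces cheap. It is at most two, which leaves enough mass on them for Lemma 9.

*Condition (2).* Both $n\eta$ and $n\eta^2$ are at least $h^{-d}$. Thus, even without the factors $t_\sigma$,
$$\rho\ge c\,n(1+\eta)\eta_0^2\ge c\,h^{-d}.\tag{6}$$
It follows that $t_\sigma\le3/2$. The central piece has mass at least $n$, so $t_0\le1+1/n$. Also $\rho\le Cn(1+\eta)\Lambda^d\le n^{d+1}$.

The indicators of $\{\sigma\le0\}$ and $\{\sigma\ge0\}$ are supermodular, so the power of $\eta_0$ is MTP₂. The adjacent mixed second differences of $\sum_{i<j}\sigma_i\sigma_j$ equal $1$, while those of $\log t_\sigma$ are at least $-2\log(3/2)>-1$. Hence $V$ is MTP₂. The maps $z\mapsto\bar z$ and $z\mapsto\sigma(z)$ commute with $\wedge$ and $\vee$, and (2) follows.

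*The mass of $R$.* Since $L\Lambda\to0$, we have $\int_0^1\beta=1+o(\eta_0)$. The central piece therefore has mass at most $n(1+\eta)(1+o(\eta_0))$. Each outer piece has mass at most $Cn(1+\eta)\eta_0$. As $(1+\eta)\eta_0\le2\eta$, we obtain
$$|R|-n\le Cn\eta.\tag{7}$$

*The outer pieces.* On a piece of dimension zero, $R$ is already an integer multiple of a point mass. On a piece of dimension $1\le s\le d-1$, the density $\rho$ varies by a factor $O(\Lambda^d)$, and (6) gives $\rho h^s\ge c/h\ge cn^\varepsilon$. So Lemma 9 applies. We put all the resulting points in $Y$.

*The central piece.* Let $\nu$ have density $\rho-nf_0-\xi$ on $[0,1]^d$. We have $\rho-nf_0\ge an\eta$ everywhere on this cube. Outside $(2L,1-2L)^d$ we have
$$\rho-nf_0\ge an(1+\eta)\eta_0\Lambda\ge an\eta\Lambda.$$
On the event of Lemma 10, the density of $\nu$ thus lies between $an\eta/2$ and $Cn\eta\Lambda^d$. Its mass is an integer because $\int\xi=0$. Since $n\eta h^d\ge(\log n)^{C_2}$, Lemma 9 applies with $D=O(\Lambda^d)$ and gives a list $Y_0$, which we append to $Y$.

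With $Q=\mu_X+\mu_Y$, on the central piece we have
$$Q-R=(\mu_{Y_0}-\nu)+\int\big(\delta_x-K(x,y)\,dy\big)\,(\mu_X-nP)(dx).$$
The first term splits over the boxes of Lemma 9. In the second, each integrand is supported in $\prod_iJ_{x_i}$ and annihilates polynomials of degree less than $r$. The total variation used over all pieces is at most $2|R|+2n(1+r^{2d})\le n^{d+2}$. So Constraint M holds. Finally, $Y$ has length $|R|-n$, which is bounded by (7). ∎

## 5 Proofs of Theorems 3 and 4

For Theorem 3 we show that a small admissible $\nu$ makes the augmented sample locally almost additive in its first two coordinates, even at a scale finer than $h$. The average of an additive array along a transversal equals its overall average. The sample, however, has a transversal of unusually full cells.

*Proof of Theorem 3.* Let $\omega=0$ in case (a) and $\omega=1$ otherwise, so that the first and second derivatives of $f_0$ on $U$ are $O(\omega)$. Set
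$$\delta=\frac{\varepsilon}{10d},\qquad\ell=\frac h{\sqrt{\delta\log n}},\qquad\sigma=(n\ell^d)^{-1/2},\qquad\zeta=\sigma\sqrt{\delta\log n},$$
$$J=2\lceil n^\delta\rceil,\qquad s=hn^\delta,\qquad b=Js.$$
Then $n\zeta$ is a constant multiple of $\Psi(n,h)$, we have $b\to0$, and
$$n^{-1/2}\le\zeta\le n^{-\varepsilon/2},\qquad\omega h^2\le n^{-\varepsilon}\zeta.\tag{8}$$
Distances and balls $B(x,t)$ refer to the maximum norm. Let $U_0\subset U_1\subset U_2$ be the cubes concentric with $U$ and scaled by $1/4$, $1/2$ and $3/4$.

**Step 1: a finer kernel.** Fix a Schwartz probability density $G$ whose Fourier transform is supported in the Euclidean unit ball. The normalized square of a suitable real band-limited function will do. Put $G_\ell=\ell^{-d}G(\cdot/\ell)$, and define $H$ by
$$\hat H(\theta)=\hat G(\ell\theta)\,e^{h^2\|\theta\|_2^2/2}.$$
Then $H*\varphi_h=G_\ell$. Integration by parts gives, for every $M$,
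$$|H(y)|\le C_M\,n^{\delta/2}(\log n)^M\ell^{-d}(1+|y|/\ell)^{-M}.$$
Consequently
$$\|H\|_\infty\le n^\delta h^{-d},\qquad\|H\|_1\le n^\delta,\qquad\int_{|y|>b}|H|\le n^{-10}.\tag{9}$$
Also, $G_\ell(y)$ and $\varphi_h(y)$ are at most $n^{-10}$ when $|y|\ge s/2$.

**Step 2: properties of the sample.** Put $N=(\mu_X/n-f_0)*G_\ell$. For $x\in U_0$, consider the planar grid
$$\Gamma(x)=\{x+s(pe_1+qe_2):1\le p,q\le J\}.$$
We claim that, for some $c_1>0$, the following hold with high probability.

* (E1) $|\mu_X*\varphi_h/n-f_0|\le\zeta$ on $U_2$.
* (E2) $\int_{U_1}|N|\le\sigma(\log n)^{1/4}=o(\zeta)$.
* (E3) For all $x$ outside a tenth of the volume of $U_0$, the grid $\Gamma(x)$ contains $J/2$ points, in distinct rows and columns, at which $N\ge c_1\zeta$.

For (E1), the bias is $O(\omega h^2+n^{-10})$. By Bernstein's inequality on a fine net, the uniform fluctuation is $O(\sqrt{\log n/(nh^d)})$. Both are $o(\zeta)$. Property (E2) follows from $\mathbb E|N(y)|\le C\sigma$ and Markov's inequality.

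For (E3), define $\tilde N$ like $N$, with $G_\ell$ restricted to $\{|y|<s/2\}$. Then $\tilde N-N=O(n^{-10})$. For $y\in U_1$, the variable $\tilde N(y)$ has standard deviation at least $c\sigma$, and its Berry–Esseen error is $O(\sigma)$. The Gaussian tail at $\sqrt{(\delta/2)\log n}$ is $n^{-\delta/4+o(1)}$. So, for a suitable $c_1$,
$$\mathbb P\big(\tilde N(y)\ge2c_1\zeta\big)\ge n^{-\delta/2}.$$
Call $y$ *high* when this event occurs.

The contributions of one observation to the different points of $\Gamma(x)$ are nonnegative, and at most one is nonzero. They are therefore negatively associated: two increasing functions of disjoint sets of them, normalized to vanish at zero, are nonnegative and have product zero. Negative association is preserved by independent unions and by increasing functions of disjoint sets [JP]. Hence the probability that $m$ given grid points all fail to be high is at most $(1-n^{-\delta/2})^m$.

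It follows that, except with probability $4^J\exp(-n^{-\delta/2}J^2/4)=o(1)$, every subgrid with $J/2$ rows and $J/2$ columns contains a high point. A maximal family of high points in distinct rows and columns then has at least $J/2$ members. Fubini's theorem and Markov's inequality give (E3).

**Step 3: choosing a grid.** Assume (E1)–(E3). Suppose that $\nu$ is admissible and $|\nu|\le c_0n\zeta$, where $c_0\le1$ will be chosen at the end. Put
$$F=(\mu_X+\nu)*\varphi_h/n,\qquad u=\log F,\qquad W=F*H-f_0*G_\ell.$$
Then $W=N+\nu*G_\ell/n\ge N$. By (E1), we have $F\ge c$ on $U_2$ and $\int_{U_2}|u-\log f_0|\le C\zeta$. Integrate $\partial_1\partial_2u\ge0$ by parts against a fixed nonnegative smooth cutoff that equals one on $U_1$ and is supported in $U_2$. This gives
$$\int_{U_1}\partial_1\partial_2u\le C(\zeta+\omega).$$

By Markov's inequality in $x$, we can now choose $x\in U_0$ that has the property in (E3) and satisfies
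$$\frac1{J^2}\sum_{y\in\Gamma(x)}|W(y)|\le Cc_0\zeta+o(\zeta),\tag{10}$$
$$\nu(B(x,3b))\le Cn\zeta b^d,\qquad\int_{B(x,3b)}\partial_1\partial_2u\le C(\zeta+\omega)b^d.\tag{11}$$
The constants here do not depend on $c_0$.

**Step 4: $W$ is almost additive on the grid.** By (E1) and (11), on $B(x,2b)$ we have
$$|F-f_0(x)|\le\tau:=Cn^{2d\delta}(\zeta+\omega h)=o(1).$$
Hence, on this ball,
$$F=f_0(x)\big(1+u-\log f_0(x)\big)+O(\tau^2).\tag{12}$$

Let $\Delta$ denote the alternating sum over the corners of an axis-parallel rectangle in $\Gamma(x)$. Up to sign, it is the integral of the mixed derivative $\partial_1\partial_2$ over that rectangle, whose area is at most $b^2$. Since $F\le2n$, restricting $H$ to $B(0,b)$ changes $F*H$ by $O(n^{-9})$. So (9), (11) and (12) give
$$|\Delta(F*H)|\le Cb^2\|H\|_\infty\int_{B(x,3b)}\partial_1\partial_2u+C\|H\|_1\tau^2+O(n^{-9}).$$
Also $|\Delta(f_0*G_\ell)|\le C\omega b^2+O(n^{-10})$. Using (8) and $(4d+1)\delta<\varepsilon/2$, we conclude that
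$$|\Delta W|\le Cn^{(4d+1)\delta}\big(h^2\zeta+\zeta^2+\omega h^2\big)+O(n^{-9})=o(\zeta).$$

**Step 5: the contradiction.** Let $y_1,\dots,y_{J/2}$ be the points from (E3). Let $y_{pq}\in\Gamma(x)$ have the first coordinate of $y_p$ and the second coordinate of $y_q$. These points are distinct. By Step 4,
$$2c_1\zeta\le W(y_p)+W(y_q)\le W(y_{pq})+W(y_{qp})+o(\zeta).$$
Averaging over $p,q$ and applying (10) gives $c_1\zeta\le4Cc_0\zeta+o(\zeta)$. This is false for a small enough constant $c_0$. ∎

*Proof of Theorem 4.* Take an axis-parallel cube on which $f_0$ is bounded away from zero. Split its $i$-th side into $d$ equal intervals $I_{i,0}<\dots<I_{i,d-1}$. For $0\le p<d$, let $D_p=\prod_iI_{i,p+i}$, with second indices taken modulo $d$.

Put $k=\lfloor c'\min(n,1/h)\rfloor$ with $c'$ small. With high probability, each $D_p$ contains $k$ observations that are pairwise at least $h$ apart in every coordinate. To see this, select them greedily. While fewer than $k$ have been selected, at least half of $D_p$ remains available. So each new observation is accepted with probability bounded away from zero.

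Choose one selected point $x_p$ from each $D_p$, and let $z_0\le\dots\le z_{d-1}$ be their coordinatewise order statistics. These can be reached by finitely many replacements of a pair by its minimum and maximum. For $F=(\mu_X+\nu)*\varphi_h$ we thus get the rearrangement inequality of Lorentz [L]:
$$\prod_mF(z_m)\ge\prod_pF(x_p)\ge\varphi_h(0)^d.$$
Hence $\sum_mF(z_m)\ge d\,\varphi_h(0)$.

Each $z_m$ takes exactly one coordinate from each $x_p$. For fixed $m$, the $k^d$ choices therefore give points at mutual distance at least $h$. The sum of any translate of $\varphi_h$ over such a set is at most $C\varphi_h(0)$. Summing over all choices yields $k^d\le C(n+|\nu|)$. ∎

## 6 Extending Theorem 2

Theorem 2 needs no smoothness, so it is natural to ask whether it needs the lower bound on $f_0$. It does.

**Counterexample 11.** *Let $f_0$ be the density on $(0,1]^d$ proportional to*
$$\exp\Big(-\Big|\frac1{x_1}-\frac1{x_2}\Big|\Big).$$
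*This density is bounded and MTP₂. For every $h\le n^{-\varepsilon}$, with high probability $A_h(X)\ge n/(\log n)^5$.*

The obstruction is a single observation far from the diagonal. A chain of MTP₂ inequalities links it to regions of high density, and $f_0$ satisfies each of them with equality. To accommodate the bump at this observation, the estimate must be raised in one of those regions. Appendix B gives the details.

## 7 Conclusion

For MTP₂ densities bounded away from zero and infinity on a cube, and for $n^{-1/d+\varepsilon}\le h\le n^{-\varepsilon}$, the min-max closure can be replaced by $O(\Psi(n,h))=o(n)$ added points. No smaller order works for the whole class.

The minimally augmented estimator is defined from the data alone. Our bound on its size is an existence argument that uses $f_0$, and it does not provide an algorithm.

**Problem 12.** Find an admissible list of nearly minimal length from the data in polynomial time.

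Theorem 3 covers smooth nonconstant densities only for bandwidths polynomially smaller than $n^{-1/(d+4)}$.

**Question 13.** What is the order of $A_h(X)$ for larger bandwidths when $\partial_i\partial_j\log f_0>0$ for all $i\ne j$?

Theorems 3(b) and 4 apply to Gaussian densities, but Theorem 2 does not.

**Question 14.** What is the order of $A_h(X)$ for an MTP₂ Gaussian, and does its exponent depend on the correlations?

## Appendix A: Proof of Theorem 7

Fix $\theta\in\mathbb R^d$ and $i\ne j$, and let $g_k(t)=\exp(-(\theta_k-t)^2/2h^2)$. The derivative $\partial_i\partial_j\log(Q*\varphi_h)(\theta)$ equals $h^{-4}$ times the covariance of $z_i$ and $z_j$ under the probability measure proportional to $\prod_kg_k(z_k)\,Q(dz)$. We bound this covariance from below with $R$ in place of $Q$, and then compare the two.

**One-dimensional estimates.** Let $c_k=1+2L$ if $\theta_k\ge1/2$, and $c_k=-2L$ otherwise. The function $w_k(t)=|t-c_k|$ is affine on $T$, with values in $\{0\}\cup[L,2]$. Write $I(\psi)=\int\psi\,d\lambda$. Let $\lambda_k=g_k\lambda/I(g_k)$, let $v_k$ be its variance, and let $m_k=\int w_k\,d\lambda_k$. In the following estimates we may assume $\theta_k\ge1/2$ by reflection. Recall that $L\ge1/n$ and $|\lambda|=5$.

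First,
$$v_k\ge n^{-9}m_k.\tag{A.1}$$
If $\theta_k\le1+2L$, then $g_k\ge n^{-9/2}$ on a subinterval of $[0,1]$ of length $L$. So $v_k\ge n^{-9/2}L^3/60$, while $m_k\le2$. If $\theta_k>1+2L$, then $\lambda_k(\{c_k\})\ge1/5$. So $v_k\ge\frac15\int w_k^2\,d\lambda_k\ge Lm_k/5$.

Put $B_1=7d+28$. Call $k$ *far* if $\theta_k\notin[-B_1L,1+B_1L]$, and *near* otherwise. For $\psi\in\{g_k,w_kg_k\}$ we claim that
$$\sup_T\psi\le n^5I(\psi),\tag{A.2}$$
$$\sup_{[0,1]}\psi\le n^{2-B_1}I(\psi)\quad\text{if $k$ is far},\tag{A.3}$$
$$I(\psi)\ge n^{-4-B_1^2/2}\quad\text{if $k$ is near}.\tag{A.4}$$
At the atoms of $\lambda$ we have $\psi\le I(\psi)$. If $\theta_k\le1+L$, then $\psi\ge Ln^{-2}$ on a subinterval of $[0,1]$ of length $L$. So $I(\psi)\ge n^{-4}$, while $\psi\le2$. If $\theta_k>1+L$, then
$$I(\psi)\ge Lg_k(1+L),\qquad\sup_{[0,1]}\psi\le2g_k(1),\qquad\frac{g_k(1)}{g_k(1+L)}=n^{1/2-(\theta_k-1)/L}.$$
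In the near case we also have $g_k(1+L)\ge n^{-B_1^2/2}$. These bounds give (A.2)–(A.4).

**The covariance for $R$.** For $E\subseteq\{i,j\}$ and $\pi\in\{Q,R\}$, set
$$Z_E(\pi)=\int\prod_{k\in E}w_k(z_k)\prod_{k=1}^d\frac{g_k(z_k)}{I(g_k)}\,\pi(dz),\qquad\mathcal D(\pi)=\pm\big(Z_{ij}Z_\emptyset-Z_iZ_j\big)(\pi).$$
The sign is the product of the slopes of $w_i$ and $w_j$. Thus $\mathcal D(\pi)$ is $Z_\emptyset(\pi)^2$ times the covariance in question.

Let $p(s,t)$ be obtained from $\rho$ by fixing $z_i=s$ and $z_j=t$, and integrating each other coordinate against $\lambda_k$. By (2), we have $p\ge1/n$, and $p(s,t)e^{-st/n}$ is MTP₂. Symmetrizing over two copies, as in [ZR, Appendix A], gives
$$\mathcal D(R)=\int_{s>s',\,t>t'}(s-s')(t-t')\big[p(s,t)p(s',t')-p(s,t')p(s',t)\big]\,d\lambda_i^{\otimes2}\,d\lambda_j^{\otimes2}.$$
The bracket is at least $n^{-2}(e^{(s-s')(t-t')/n}-1)\ge n^{-3}(s-s')(t-t')$. By (A.1),
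$$\mathcal D(R)\ge n^{-3}v_iv_j\ge n^{-21}m_im_j.\tag{A.5}$$

**Comparison of $Q$ and $R$.** Write $m_E=\prod_{k\in E}m_k$. We show that
$$|Z_E(Q)-Z_E(R)|\le n^{-d-23}m_E.\tag{A.6}$$
Put $\psi_k=w_kg_k$ for $k\in E$, and $\psi_k=g_k$ otherwise. It suffices to show that on each of the $5^d$ pieces, the integral of $\prod_k\psi_k(z_k)/I(\psi_k)$ against $Q-R$ has absolute value at most $n^{-d-24}$. Call a coordinate *free* if it ranges over $[0,1]$ on the piece.

If some free coordinate is far, then (A.2), (A.3) and Constraint M bound the integral by
$$n^{d+2}\,n^{5d}\,n^{2-B_1}=n^{-d-24}.$$

Suppose that all free coordinates are near. The other coordinates contribute a constant factor of at most one. Let $q=r-2$. The $q$-th derivative of $e^{-t^2/2}$ is bounded by the $q$-th absolute moment of a standard Gaussian, and hence by $q^{q/2}$. On a box with sides at most $2L$, the product of the free $g_k$ therefore differs from its Taylor polynomial of degree $q-1$ at the center by at most
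$$\frac{(\sqrt d\,L/h)^q\,q^{q/2}}{q!}\le\Big(e\sqrt{\frac{d\log n}q}\Big)^q\le n^{-B},$$
provided $B\ge e^4d$.

Multiplying by the at most two affine factors $w_k$ gives a polynomial of degree less than $r$, with error at most $4n^{-B}$. The signed measures in Constraint M annihilate these polynomials. By (A.4), the integral is at most
$$4\,n^{d+2-B+d(4+B_1^2/2)},$$
which is below $n^{-d-24}$ for a large enough $B=B(d)$. This proves (A.6).

Finally, $Z_E(R)\le n^{d+1}m_E$ by (2). So (A.6) gives $|\mathcal D(Q)-\mathcal D(R)|\le6n^{-22}m_im_j$, and (A.5) shows that $\mathcal D(Q)>0$. All estimates were uniform in $\theta$, $i$ and $j$, so $Q*\varphi_h$ is MTP₂. ∎

## Appendix B: Proof of Counterexample 11

The function $-|s-t|$ is supermodular, and reversing the order of both coordinates preserves supermodularity. So $f_0$ is MTP₂. Marginals of MTP₂ functions are MTP₂, so we may take $d=2$. By monotonicity in $h$, we may take $h=n^{-\varepsilon}$ with $\varepsilon\le1/4$.

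Let $I_j=[1/(j+1),1/j]$ and $m=\lfloor\log n-3\log\log n\rfloor$. On $I_m\times I_2$ we have $nf_0\asymp(\log n)^3$, and this rectangle has area of order $(\log n)^{-2}$. With high probability it contains an observation, which we call $(t_m,t_2)$.

Let $S$ be the union of the rectangles $I_j\times I_j$ and $I_{j+1}\times I_j$ for $2\le j<m$. On $S$ we have $f_0\ge c$. Within distance $1/(2m+2)$ of $S$, the function $f_0$ has gradient $O(m^2)$. Bounding the bias, and applying Bernstein's inequality on a fine net, gives with high probability
$$\frac{\mu_X*\varphi_h}{nf_0}=1+O(n^{-c})\quad\text{uniformly on }S.\tag{B.1}$$

Suppose that $\nu$ is admissible and $|\nu|\le n/(\log n)^5$. Put
$$v=\log\frac{(\mu_X+\nu)*\varphi_h}{nf_0}.$$
For $2<j<m$, draw $t_j$ independently and uniformly from $I_j$. The points $(t_{j+1},t_2)$ and $(t_j,t_j)$ have minimum $(t_{j+1},t_j)$ and maximum $(t_j,t_2)$. At these four points $f_0$ satisfies the MTP₂ inequality with equality. Summing the resulting inequalities for $v$ gives
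$$v(t_m,t_2)+\sum_{j=3}^{m-1}v(t_j,t_j)\le\sum_{j=2}^{m-1}v(t_{j+1},t_j).\tag{B.2}$$

By (B.1), the sum on the left is at least $-o(1)$. On the right, take expectations over the random $t_j$. Jensen's inequality and (B.1) give
$$\mathbb E\,v(t_{j+1},t_j)\le\log\Big(1+O(n^{-c})+\frac Cn\,\mathbb E\,(\nu*\varphi_h)(t_{j+1},t_j)\Big).$$

For $3\le j\le m-2$ both coordinates are random, so the last expectation is at most $Cm^4|\nu|$. These terms contribute $O(1)$ in total. For $j=2$ and $j=m-1$ only one coordinate is random. The integral of $\varphi_h$ along a line is at most $1/h$, so the expectations are at most $C|\nu|/h$ and $Cm^2|\nu|/h$ respectively. Thus (B.2) yields
$$v(t_m,t_2)\le\log\frac C{h^2(\log n)^8}.$$
But $(t_m,t_2)$ is an observation, so
$$v(t_m,t_2)\ge\log\frac{\varphi_h(0)}{nf_0(t_m,t_2)}\ge\log\frac c{h^2(\log n)^3}.$$
For large $n$ these two bounds contradict each other. ∎
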